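# The Cell-Probe Cost of One Step of Feature Dependency Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental Feature Dependency Discovery (iFDD) expands a linear value function with conjunctions of $n$ binary features, $k$ of which are active in each state. Its published cost per step, $O(k2^k)$, is independent of $n$ but requires enumerating a power set. We determine how much of this enumeration is necessary for the disjoint form of iFDD's sparse summary. Our bounds count memory accesses for fixed $k$ and $n\to\infty$, with words of at most $n^{\varepsilon_k}$ bits for a small $\varepsilon_k>0$.

If every update writes at most $n^{\varepsilon_k}$ cells, then evaluating a state requires $2^k-O(1.89^k)$ reads in the worst case, while $2^k-1$ suffice. If the limit on writes is only amortized, the optimal number of reads is $\Theta(2^k/\sqrt{k})$. The lower bounds use no hardness conjecture, allow arbitrary encodings, and hold for feature sets that iFDD itself discovers. Permitting error probability $\eta<1/2$ reduces them by a factor of $1-2\eta$.

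## 1. Introduction

An agent that expands its representation online must keep acting at the same rate as the representation grows. A central attraction of iFDD (Geramifard et al., 2011) is that its time per step depends only on the number $k$ of active initial features. To evaluate a state, iFDD looks up the subsets of these $k$ features among the conjunctions discovered so far, and greedily covers the state with the largest ones.

This enumeration is exponential in $k$, and there are reasons to hope that it can be avoided. At most $k$ conjunctions are selected. Every discovered conjunction is the union of two earlier ones, so the search has structure to follow. A learner also needs only the resulting value estimate, and might tolerate occasional mistakes.

We show that in the worst case these observations give no exponential saving. The best possible cost depends on whether the work of discovery must be bounded at every step or only on average. Table 1 gives the results.

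| Limit of $n^{\varepsilon_k}$ writes | Lower bound on reads | Upper bound on reads |
|---|---|---|
| In every update | $2^k-O(1.89^k)$ | $2^k-1$ |
| Amortized over updates | $\binom{k}{\lfloor k/2\rfloor}$ | $O(2^k/\sqrt{k})$ |

*Table 1.* Worst-case reads per evaluation for deterministic implementations, with $k\ge3$ fixed and $n$ sufficiently large. Sec. 2 states the assumptions on word size.

In particular, among worst-case running times that depend on $k$ alone, the published bound can be improved by at most a factor of $O(k)$. In the same regime, we prove that on the feature sets iFDD builds, any rule that finds a cover within a constant factor of the smallest needs $\Omega(2^k/\sqrt{k})$ reads.

The lower bounds follow from a general theorem: with cheap insertions and a large alphabet, searching stored conjunctions takes one memory access for each set of variables on which a conjunction may be defined. To our knowledge, these are the first cell-probe lower bounds for this problem that are exponential in $k$.

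## 2. Preliminaries

**States and Features** A state is a vector $x\in[q]^k$. The $n=kq$ initial features are the *literals* $(i,v)$, and we identify $x$ with its $k$ literals $(i,x_i)$. A *conjunction* is a nonempty set of literals on distinct variables. Its *pattern* is that set of variables. We write $x_T$ for the conjunction with pattern $T$ contained in $x$. The current feature set $\mathbf F$ always includes the singletons.

**The Sparse Summary** Order conjunctions by decreasing size, breaking ties in any fixed way. The *summary* of a state or conjunction is computed by repeatedly selecting the first member of $\mathbf F$ contained in what remains, and removing its literals. The estimate $V(x)$ is the sum of the weights $\theta_f$ over the summary of $x$.

Selected conjunctions are therefore disjoint. This follows the description by Geramifard et al. (2011), in which covered features are switched off. Their printed Algorithm 2 omits the disjointness test, and a remark in Sec. 3.3 addresses that reading.

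**Operations** Fix a learning rate $\alpha>0$ and a discovery threshold $\xi>0$. Initially $\mathbf F$ contains only the singletons, and all weights $\theta$ and relevances $\psi$ are zero. There are two operations.

- $\mathrm{Evaluate}(x)$ returns $V(x)$.
- $\mathrm{Update}(x,\delta)$ adds $\alpha\delta$ to each weight in the summary of $x$. Then, for each unordered pair $g\ne h$ in that summary with $f=g\cup h\notin\mathbf F$, it adds $|\delta|$ to $\psi_f$. If $\psi_f>\xi$, then $f$ enters $\mathbf F$ with weight $\theta_g+\theta_h$.

**The Cell-Probe Model** An implementation keeps its state in cells with $w$-bit addresses and $w$-bit contents (Yao, 1981). It accesses cells adaptively, and computation is free. All operations share a random string $\omega$. The initial memory may depend on $\omega$ and the parameters, but not on the operations. Lower bounds in this model apply to the running time of any program on a machine with $w$-bit words.

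An implementation has *error* $\eta<1/2$ if, on every fixed sequence of operations, each evaluation differs from $V(x)$ by less than $\alpha\xi/2$ with probability at least $1-\eta$. Put
$$\varepsilon_k=\frac{1}{20k2^k}.$$
We assume $w\le n^{\varepsilon_k}$ and distinguish two kinds of implementation.

- It is *real-time* if, on every fixed sequence, each update writes at most $n^{\varepsilon_k}$ cells in expectation.
- It is *compact* if, after any $t$ updates, its memory differs from the initial memory in at most $(t+|\mathbf F|)n^{\varepsilon_k}$ cells in expectation.

Compactness covers amortized bounds on writes. It also covers a near-linear-size index built offline, with unlimited preprocessing, after learning has stopped. Neither definition limits the reads made by updates.

For the upper bounds only, we assume that a cell holds $O(k\log n)$ bits together with a weight and a relevance. In the lower bound proofs, $k$ is fixed and implied constants may depend on it. The constants in Table 1 are absolute.

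## 3. Approach

The lower bounds have three ingredients:

(i) Steer iFDD so that it discovers a random collection of conjunctions, the larger ones first.

(ii) Show that, for each pattern $T$, evaluating $x$ must read a cell closely associated with $x_T$.

(iii) Show that different patterns almost never share such a cell.

Ingredient (ii) needs an argument because an implementation need not store any conjunction in an identifiable place. It may hash, buffer or encode many conjunctions together.

### 3.1. Construction Details

Fix $m<q$. A *key* is a conjunction whose values all lie in $[m]$. Values above $m$, and literals with such values, are *fillers*. Call the learner *clean* if every key outside $\mathbf F$ has zero relevance and every member of $\mathbf F$ that contains a filler is a singleton. The initial learner is clean.

**Lemma 3.1** *Suppose the learner is clean, the key $y\notin\mathbf F$ has a summary with exactly two members $g,h$, and three filler values have not yet been used. Then two updates add $y$ to $\mathbf F$ with weight $\theta_g+\theta_h$, and an optional third raises this weight by $\alpha\xi$. No other feature is added, all other keys end with their previous weights, and the learner ends clean.*

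**Proof** For each update, extend $y$ to a state by giving all remaining variables an unused filler value. Use the errors $\xi,-\xi,\xi$, in that order.

In the first two updates, the summary consists of $g$, $h$ and filler singletons. The changes to $\theta_g$ and $\theta_h$ cancel. The relevance of $y$ becomes $\xi$ and then $2\xi$, so the second update discovers $y$. In the third update, the summary consists of $y$ and filler singletons, so $y$ is the only key whose weight changes.

Every other proposed conjunction contains a filler that occurs in only one update. It is proposed once, so its relevance is $\xi$ and it is not discovered. ∎

**The Hard Run** Let $\mathcal T$ be a family of $L$ patterns with sizes in $\{s+1,\dots,2s\}$, and let $r$ be the largest size that occurs. Take the largest $m$ with $4k2^km^r\le q$. Then
$$n=\Theta(m^r),\qquad n^{\varepsilon_k}=O\big(m^{1/(20L)}\big).\tag{1}$$
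There are at most $2^km^r$ keys of size at most $r$, so we can reserve $3k$ filler values for each of them in advance.

Given a set of *marked* keys with patterns in $\mathcal T$, the run has two phases.

1. Insert all keys of sizes $2,\dots,s$ in increasing order of size, using two updates each.
2. Take the patterns of $\mathcal T$ in a fixed order of nonincreasing size. In the *epoch* of pattern $T$, insert the marked keys with that pattern, using three updates each.

Lemma 3.1 applies to every insertion. In the first phase, the summary of the new key consists of a key with one literal fewer and a singleton. In the second phase, the first member of the summary is a proper subset of size at least $s$. The remainder has size at most $s$, so it belongs to $\mathbf F$ and is selected next.

The run makes $O(m^r)$ updates and ends with $|\mathbf F|=O(m^r)$. Keys of size at most $s$ have weight zero, and marked keys have weight $\alpha\xi$. If a state $x\in[m]^k$ contains a marked key, its summary begins with one. Hence, for $x\in[m]^k$,
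$$V(x)\ge\alpha\xi\ \text{ if $x$ contains a marked key},\qquad V(x)=0\ \text{ otherwise}.\tag{2}$$

The run can be generated by temporal difference learning, using one-step episodes with reward $V(x)+\delta$. Each reward depends only on the run up to that update. Our proofs therefore also apply when the implementation receives rewards instead of errors.

### 3.2. Properties and Lower Bound Guarantees

**One Read per Pattern** The next theorem supplies ingredients (ii) and (iii). It does not refer to iFDD.

**Theorem 3.2** *Fix a family $\mathcal T$ of $L\ge1$ nonempty subsets of $[k]$, and let $m\to\infty$. Mark each key with pattern in $\mathcal T$ independently with probability $p=m^{-1/(80L)}$. Let $M$ be a memory determined by the marks and an independent random string $\omega$. A reader receives $\omega$ and $x\in[m]^k$, reads $M$ adaptively, and outputs a bit. Assume the following.*

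*(a) For every marking and every $x$, the output equals the indicator that $x$ contains a marked key with probability at least $1-\eta$.*

*(b) For each $T\in\mathcal T$, there is a memory $M_T$, determined by $\omega$ and the marks of the other patterns, that differs from $M$ in at most $um^{|T|}$ cells in expectation.*

*(c) Both $u$ and the word size $w$ are $O(m^{1/(20L)})$.*

*Then, on a uniformly random $x$, the expected number of reads is at least $(1-2\eta)L-o(1)$.*

**Proof** Put $D=m^{1/4}$ and $\rho=m^{-1/(8L)}$. We make the following definitions for each fixed outcome of the marks and $\omega$.

Let $P(x)$ be the set of the first $L$ distinct cells read on input $x$, or of all cells read if there are fewer. Call $x$ *short* if at most $L$ distinct cells are read. For a cell $c$ and a key $y$, define
$$\mu(c)=\Pr_x[c\in P(x)],\qquad \mu(c\mid y)=\Pr_x[c\in P(x)\mid y\subseteq x].$$
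Each of these sums to at most $L$ over all cells.

A cell is *popular for $T$* if $\mu(c)>Dm^{-|T|}$. At most $Lm^{|T|}/D$ cells are popular for $T$. A key $y$ with pattern $T$ *owns* $c$ if $c$ is not popular for $T$ and $\mu(c\mid y)\ge1/D$. Finally, $x$ *skips* $T$ if $x$ is short and $x_T$ owns no cell of $P(x)$.

*Step 1: different patterns rarely share a cell.* A key owns at most $LD$ cells. A cell is owned by at most $D^2$ keys of any one pattern $T$, because $\mu(c)$ is the average of $\mu(c\mid y)$ over the $m^{|T|}$ keys with that pattern.

Take two distinct patterns, named so that $T'\not\subseteq T$. Given $x_T$, at most $LD^3$ keys with pattern $T'$ own a cell that $x_T$ also owns. Each equals $x_{T'}$ with conditional probability at most $1/m$, since some variable of $T'$ is still uniform. By a union bound, the keys $x_T$, $T\in\mathcal T$, own pairwise disjoint sets of cells except with probability $L^3D^3/m=L^3m^{-1/4}$.

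When these sets are disjoint, the number of reads is at least the number of patterns that $x$ does not skip. This also holds if $x$ is not short, since there are then more than $L$ reads. Averaging over the marks and $\omega$ gives
$$\mathbb E[\text{reads}]\ge\sum_{T\in\mathcal T}\big(1-\Pr[x\text{ skips }T]\big)-L^4m^{-1/4}.\tag{3}$$
It remains to show that each pattern is skipped with probability at most $2\eta+o(1)$. Fix $T$ for the rest of the proof. Below, $y$ ranges over keys with pattern $T$, and "popular" means popular for $T$.

*Step 2: a small sample of memory says little about a typical mark.* Let $R$ contain each address independently with probability $\rho$, independently of everything else. Let $S$ consist of $R$, $\omega$ and the marks of the other patterns. Let $Y$ consist of two lists of addresses with their contents in $M$:

- the popular cells;
- the cells of $R$ on which $M$ and $M_T$ differ.

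Since $S$ determines $M_T$, the pair $(S,Y)$ determines which cells are popular and the contents of every cell that is popular or lies in $R$.

The message $Y$ has a prefix-free encoding with $2w+1$ bits per entry and one terminating bit per list. Its entropy is at most the expected length of this encoding. By (b) and (c),
$$H(Y)\le(2w+1)\Big(\frac LD+\rho u\Big)m^{|T|}+2=:\iota\,m^{|T|},\qquad \iota=O\big(m^{-1/(40L)}\big).$$

Let $B_y$ indicate that $y$ is marked. These bits are mutually independent and jointly independent of $S$. Therefore
$$\sum_y I(B_y;S,Y)\le I\big((B_y)_y;S,Y\big)=I\big((B_y)_y;Y\mid S\big)\le\iota\,m^{|T|}.$$
Let $\tau_y$ be the total variation distance between the law of $(S,Y)$ given $B_y=1$ and its unconditional law. The information $I(B_y;S,Y)$ is at least $p$ times the relative entropy of the first law with respect to the second. By Pinsker's inequality, it is at least $p\tau_y^2$. The Cauchy–Schwarz inequality now gives
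$$m^{-|T|}\sum_y\tau_y\le\sqrt{\iota/p}=O\big(m^{-1/(160L)}\big).\tag{4}$$

*Step 3: a statistic computed from the sample.* Let $Q(x)$ be the set of cells in $P(x)$ that are not popular, and define
$$W(x)=\rho^{-|Q(x)|}\,\mathbf 1\big[x\text{ is short, the output is }0,\text{ and }Q(x)\subseteq R\big].$$
One can compute $W(x)$ from $(S,Y)$ by simulating the reader. The simulation stops with $W(x)=0$ if the reader requests more than $L$ distinct cells, or requests a cell that is neither popular nor in $R$.

Let $Z_y$ be the average of $W(x)$ over $x\supseteq y$. The mean of $W(x)$ over $R$ is the indicator that $x$ is short and has output $0$. When $y$ is marked, that output is wrong for every $x\supseteq y$. Thus (a) gives $\mathbb E[Z_y\mid B_y=1]\le\eta$. Since $\min(Z_y,1)$ is a function of $(S,Y)$ with values in $[0,1]$,
$$\mathbb E\min(Z_y,1)\le\eta+\tau_y.\tag{5}$$

*Step 4: skipping would make this statistic large.* Fix the marks and $\omega$. Let $G_y$ be the set of $x\supseteq y$ that skip $T$ and have output $0$, and let $g_y$ be their fraction among all $x\supseteq y$. Let $Z'_y$ be the average of $W(x)\mathbf 1[x\in G_y]$ over $x\supseteq y$. Then $Z'_y\le Z_y$ and $\mathbb E_RZ'_y=g_y$.

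For $x,x'\in G_y$,
$$\operatorname{Cov}_R\big(W(x),W(x')\big)=\rho^{-|Q(x)\cap Q(x')|}-1.$$
This is zero when the two sets are disjoint, and at most $\rho^{-L}$ otherwise. Because $x$ skips $T$, every $c\in Q(x)$ has $\mu(c\mid y)<1/D$. Hence $Q(x')$ meets $Q(x)$ for at most a fraction $L/D$ of all $x'\supseteq y$. It follows that
$$\operatorname{Var}_RZ'_y\le\rho^{-L}L/D=Lm^{-1/8}.$$

As $g_y\le1$, we have $\min(Z_y,1)\ge g_y-|Z'_y-g_y|$. Taking expectations and using (5),
$$\mathbb E g_y\le\eta+\tau_y+\sqrt L\,m^{-1/16}.$$
Averaging over $y$ and using (4), the probability that $x$ skips $T$ and has output $0$ is at most $\eta+o(1)$.

Finally, $x$ contains a marked key with probability at most $Lp=o(1)$. The output is therefore $1$ with probability at most $\eta+o(1)$. Thus $\Pr[x\text{ skips }T]\le2\eta+o(1)$, and (3) completes the proof. ∎

**Arbitrary Pattern Families** Theorem 3.2 gives the exact deterministic cost of the underlying search problem.

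**Corollary 3.3** *Fix any family $\mathcal T$ of $L\ge1$ nonempty patterns. Consider a deterministic structure that inserts keys with these patterns and tests whether $x\in[m]^k$ contains an inserted key. Suppose that the word size and the number of writes per insertion are $O(m^{1/(20L)})$. For sufficiently large $m$, some test reads at least $L$ cells. When $w\ge k\log_2(m+1)$, one write per insertion and $L$ reads per test suffice.*

**Proof** Insert the marked keys one pattern at a time, in order of nonincreasing size. Let $M_T$ be the memory just before pattern $T$ is processed. At most $Lm^{|T|}$ insertions follow that moment, so Theorem 3.2 applies with $\eta=0$. The maximum number of reads is an integer that is at least $L-o(1)$. For the upper bound, use each key as the address of a membership bit. ∎

### 3.3. Computational Complexity

**Real-Time Discovery** With $s=\lceil k/3\rceil$, define
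$$L_k=\sum_{j=s+1}^{2s}\binom kj.$$
Every subset of $[k]$ omitted from this count either has size at most $s$ or has a complement of size at most $s$. Since $\sum_{j\le s}\binom kj\le2^s(3/2)^k\le2\cdot1.89^k$, we have
$$L_k\ge2^k-4\cdot1.89^k.$$

**Theorem 3.4** *Fix $k\ge2$ and let $n\to\infty$. For every real-time implementation of iFDD with error $\eta$, there is a sequence of updates followed by an evaluation that reads at least $(1-2\eta)L_k-o(1)$ cells in expectation. Conversely, there is an exact deterministic implementation with at most $2^k-1$ reads per evaluation and $O(k^2)$ writes per update.*

**Proof** Let $\mathcal T$ contain all patterns with sizes from $s+1$ to $2s$. Execute the hard run on the random marks of Theorem 3.2, and let $M$ be the final memory. The reader evaluates $x$ and outputs $1$ if the result exceeds $\alpha\xi/2$. By (2), assumption (a) holds.

Let $M_T$ be the memory just before the epoch of $T$. It is determined by $\omega$ and the marks of earlier patterns. All remaining patterns have size at most $|T|$, so at most $3L_km^{|T|}$ updates remain. Assumption (b) therefore holds with $u=3L_kn^{\varepsilon_k}$, and (c) follows from (1). Theorem 3.2 gives the bound on average over markings and states, and hence for some fixed marking and state.

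For the converse, use each conjunction as the address of a cell holding its membership bit, weight and relevance. An evaluation reads the cells of all nonempty subsets of $x$. An update changes only the cells of the summary and of its pairwise unions. ∎

A deterministic program with $O(\log n)$-bit words that spends at most $f(k)$ time on each operation is real-time for large $n$. Theorem 3.4 therefore forces $f(k)\ge L_k$.

**Amortized Discovery** The last proof exploited the lack of time to copy a newly discovered conjunction into the records of its many supersets. If that work may be amortized, fewer reads suffice.

**Theorem 3.5** *Fix $k\ge3$ and let $n\to\infty$. For every compact implementation of iFDD with error $\eta$, some evaluation reads at least*
$$(1-2\eta)\binom{k}{\lfloor k/2\rfloor}-o(1)$$
*cells in expectation. Conversely, there is an exact deterministic implementation that reads $O(2^k/\sqrt k)$ cells in every evaluation and makes $O(k^23^kt)$ accesses in its first $t$ updates. Both implied constants are absolute.*

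**Proof** For the lower bound, take $r=\lceil k/2\rceil$ and $s=r-1$, and let $\mathcal T$ contain all patterns of size $r$. Since $r\ge2$, we have $r\le2s$, so the hard run is defined. It has $t+|\mathbf F|=O(m^r)$. Let every $M_T$ be the initial memory. Compactness gives (b) with $u=O(n^{\varepsilon_k})$, while (1) and (2) give (c) and (a). Theorem 3.2 applies.

For the upper bound, we use Hansel's theorem (1966): a monotone Boolean function of $j\ge1$ variables can be determined by at most
$$\binom{j}{\lfloor j/2\rfloor}+\binom{j}{\lfloor j/2\rfloor+1}$$
adaptively chosen evaluations.

Let $\mathbf C$ be the family of all subsets of members of $\mathbf F$. In addition to the records of Theorem 3.4, store the following for conjunctions $z$ of size at least two:

- whether $z\in\mathbf C$;
- if so, the first member $\mathrm{best}(z)$ of $\mathbf F$ contained in $z$;
- a linked list $\mathrm{up}(z)$ of the members of $\mathbf C$ that contain $z$.

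The empty set and the singletons always belong to $\mathbf C$, and $\mathrm{best}(z)=z$ for a singleton.

*Evaluation.* Suppose that $j$ literals remain uncovered. Nonmembership in $\mathbf C$ is a monotone function on their subsets, so we determine it by Hansel's theorem. The maximal subsets that lie in $\mathbf C$ form an antichain. By Sperner's theorem, there are at most $\binom{j}{\lfloor j/2\rfloor}$ of them. We read $\mathrm{best}(z)$ for each.

Every member of $\mathbf F$ contained in the uncovered literals lies in one of these maximal subsets. The earliest conjunction just read is therefore the next member of the summary. We read its weight, remove its literals and repeat. Since $j$ decreases in each round, the total number of reads is
$$\sum_{j=1}^kO\big(2^j/\sqrt j\big)=O\big(2^k/\sqrt k\big).$$

*Updates.* Compute the summary as above, and adjust weights and relevances directly. When $f$ is discovered, process each $z\subseteq f$ that is not yet in $\mathbf C$. Add $z$ to $\mathbf C$, compute $\mathrm{best}(z)$ by enumeration, and append $z$ to $\mathrm{up}(g)$ for every $g\subseteq z$ with $|g|\ge2$. Since $\sum_{z\subseteq f}2^{|z|}\le3^k$, this takes $O(3^k)$ accesses.

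Then traverse $\mathrm{up}(f)$, replacing $\mathrm{best}(z)$ by $f$ wherever $f$ comes earlier. This makes all stored information correct again. Each conjunction is discovered at most once, so each list entry is traversed at most once, and we charge that traversal to its creation. An update discovers at most $\binom k2$ conjunctions, which gives the stated total. ∎

**Remark** The lower bound of Theorem 3.5 also holds for computing the active features when the disjointness test is omitted. In that hard run, all proper nonempty subsets of $y$ are in $\mathbf F$ before $y$ is inserted. The activated subsets of $y$ cover it and include one of size $|y|-1$, so two of them have union $y$. All other unions either are already in $\mathbf F$ or contain a filler and are proposed only once. The run thus builds the same feature set, and a state in $[m]^k$ activates a feature of size $r$ exactly when it contains a marked key. We claim the sharper bound of Theorem 3.4 only for the disjoint summary.

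**Other Covering Rules** The purpose of the summary is to cover a state with few features. One might hope that a different rule could find a reasonably small cover much faster. Here a *cover* of $x$ is any subfamily of $\mathbf F$ whose union is $x$, with overlaps allowed.

**Corollary 3.6** *Fix integers $c\ge1$ and $k\ge2c+2$, put $\ell=k-2c$, and let $n\to\infty$. Suppose that a compact structure, for every feature set built by iFDD and every state, returns a cover at most $c$ times the minimum size with probability at least $1-\eta$. Then some query has expected number of reads at least*
$$(1-2\eta)\binom{\ell}{\lfloor\ell/2\rfloor+1}-o(1).$$

**Proof** Put $r=\lfloor\ell/2\rfloor+1$ and $s=r-1$. Use the hard run with keys restricted to the first $\ell$ variables and with all patterns of size $r$ on those variables. Let $e$ assign the value $1$ to the other $2c$ variables.

After inserting a marked key $y$, extend it to $y\cup e$ by inserting keys with one more literal of $e$ at a time. Each new key contains a member of $\mathbf F$ with one literal fewer, so Lemma 3.1 applies. The $3k$ fillers reserved for $y$ suffice, and $t+|\mathbf F|$ remains $O(m^r)$.

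Consider the state $x\cup e$ for $x\in[m]^\ell$. If $x$ contains a marked key $y$, then $x\setminus y$ has size $\ell-r\le s$, so it is empty or belongs to $\mathbf F$. Together with $y\cup e$, this gives a cover of size at most two. A correct answer then has size at most $2c$.

If $x$ contains no marked key, the literals of $e$ can be covered only by singletons, and every cover has size greater than $2c$. The size of the answer thus provides a reader satisfying (a). Apply Theorem 3.2 on $\ell$ variables, with every $M_T$ equal to the initial memory. ∎

## 4. Discussion and Related Work

Geramifard et al. (2011) proved the $O(k2^k)$ upper bound. They also observed that minimum covering is NP-complete, which does not bound the cost of finding a greedy cover. Later work related batch discovery to matching pursuit and bounded its reduction in error (Geramifard et al., 2013). We know of no earlier lower bound on the cost of an iFDD step.

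The closest algorithmic work concerns packet classification. Tuple space search makes one hash lookup per pattern, and Srinivasan et al. (1999) proved lower bounds for its refinements within a model of hash probes, markers and precomputation. For fields that are either exact or wildcarded, Corollary 3.3 shows that one access per pattern is optimal among all structures with cheap insertions over a large alphabet. Our records $\mathrm{best}(z)$ adapt the markers and precomputed matches of Waldvogel et al. (1997), with Hansel's algorithm in place of binary search.

Finding a stored subset of a query is closely related to partial match. For partial match in dimension $d$, Pătraşcu (2011) proved that $t$ probes require space $2^{\Omega(d/t)}$, which yields a time bound at most linear in the query length. The marked ancestor bound of Alstrup et al. (1998) corresponds to a single chain of patterns. Afshani and Nielsen (2016) obtained bounds exponential in the number of wildcards for a text indexing problem, but in the pointer machine model, which does not allow arbitrary encodings. The partial match structures of Andoni et al. (2025) use more than near-linear space and have query times that grow with the database.

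Our proof borrows several ideas. Epochs of decreasing length are due to Fredman and Saks (1989), and Alstrup et al. (1998) aligned them with the levels of a tree. Steps 2–4 of Theorem 3.2 adapt the cell sampling and shattering arguments of Panigrahy et al. (2010). Larsen (2012) combined cell sampling with epochs. Setting aside frequently read cells before sampling is familiar from lower bounds for local decoding (Katz & Trevisan, 2000; Gur & Lachish, 2020).

What we add is the use of sampling to locate an owned cell for each pattern, together with the proof that these cells are distinct. This makes the costs of exponentially many overlapping patterns add up with no loss in the leading constant.

## 5. Conclusion and Future Work

For fixed $k$ and sufficiently many initial features, a real-time implementation of iFDD's disjoint summary must read almost one cell for every subset of the active features in the worst case. Amortizing discovery saves a factor of $\Theta(\sqrt k)$ in reads, and no compact implementation saves asymptotically more.

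These results concern guarantees that hold uniformly in $n$. Our error terms are small only when $n$ is doubly exponential in $k$, so they do not predict running times on the original benchmarks. A $2^k$ bound for much smaller $n$ would exceed the polylogarithmic bounds that are, to our knowledge, the strongest known for explicit dynamic problems in this model. The hard runs are also adversarial, and feature sets arising in practice may be easier to search.

Two questions remain open: the exact leading constant under amortized discovery, and the best dependence on $k$ when memory may be a fixed power, such as the square, of the number of features.
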